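# Pairwise Estimator Selection for Choosing a Policy: Two Candidates Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Off-policy estimates are often used to choose a policy, and a bias shared by two policies does not affect their comparison. We ask whether a policy can be chosen as well as if an oracle had selected the estimator for each comparison. For a single statistic, Tucker & Lee (2021) compete with such an oracle up to a universal constant. For choosing one of $N$ policies with high confidence, we show that the best constant is exactly $N$. However, a shortlist of two policies attains the constant 4, for any number of policies and estimators. We also analyze a randomized choice that may fail with probability $\rho$. Its best constant is $1/\rho+O(1)$, and with leading constant one on the bias, the formula $\lceil 1/\rho\rceil$ is equivalent to the Caccetta–Häggkvist conjecture.

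## 1. Introduction

Choosing a policy from logged data is a main use of off-policy evaluation. The estimators involved trade bias against variance, and the best tradeoff depends on the policy being evaluated (Udagawa et al., 2023). For one policy, SLOPE (Su et al., 2020) and SLOPE++ (Tucker & Lee, 2021) find this tradeoff up to a constant.

A choice between policies depends only on differences of values, in which much of the bias can cancel (e.g., Dereventsov et al., 2021). We could exploit this by running SLOPE++ on each difference, but different pairs then use different estimators, and the comparisons can form cycles. Does the oracle inequality for pairs survive when we must make a choice? To our knowledge, this question has not been studied. The closest work is Lee et al. (2022), whose oracle inequalities for policy optimization add the approximation errors of the two policies and so allow no cancellation.

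We show that the inequality fails for one policy and holds for a shortlist of two, which could, for example, be passed to an A/B test. We then determine how much randomization helps a single choice. Finally, under a margin condition, our procedure improves the rate $n^{-1/3}$ in the continuous-action problem of Su et al. (2020) to as much as $n^{-1/2}$ for policy choice.

## 2. Background

We use the abstract setup of Su et al. (2020), with one statistic $\theta^*(v)$ for each policy $v$ in a set $\Pi$ of size $N\ge2$. From an i.i.d. sample, estimators $i=1,\dots,M$ produce estimates $\hat\theta_i(v)$ with means $\bar\theta_i(v)$. Write $\Delta(w,v)=\theta^*(w)-\theta^*(v)$, and define $\hat\Delta_i$ and $\bar\Delta_i$ in the same way. The unknown bias of a comparison enters through

$$B_i(w,v)=\max_{j\le i}|\bar\Delta_j(w,v)-\Delta(w,v)|.$$

We are given confidence bounds $c_i=\mathrm{CNF}(i)\ge0$ such that the event

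$$\mathcal E=\{|\hat\Delta_i(w,v)-\bar\Delta_i(w,v)|\le c_i\text{ for all }i,w,v\}$$

has probability at least $1-\delta$. The bounds are common to all pairs, as are the usual Bernstein bounds for a given bandwidth or clipping threshold. Theorem 4 shows that this assumption cannot be dropped.

We call $v$ **$(\alpha,\beta)$-competitive** with a comparator $w$ if

$$\Delta(w,v)\le\min_i\big(\alpha B_i(w,v)+\beta c_i\big).\tag{1}$$

For $\alpha=\beta=C$, the right side is $C$ times the pairwise oracle bound

$$\mathrm{OPT}(w,v)=\min_i\big(B_i(w,v)+c_i\big).$$

When $w$ is a best policy $\pi^*\in\Pi$, the left side is the regret of $v$.

### 2.1. SLOPE++

SLOPE++ follows Lepski's principle (Lepskii, 1991). Applied to one difference, with nonincreasing $c_i$, it selects

$$\hat i=\max\{i:|\hat\Delta_i-\hat\Delta_j|\le c_i+(\sqrt6-1)c_j\text{ for all }j<i\}.$$

Its error on $\mathcal E$ is at most $(3+\sqrt6)\,\mathrm{OPT}$. A Goldenshluger–Lepski rule lowers the constant to 3 (Han et al., 2024).

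These comparisons need not have a winner. Take three policies $0,1,2$ with $\hat\theta_1(v)=v$, $\hat\theta_2(v)=-v/10$, $c_1=1$ and $c_2=0$. SLOPE++ uses the second estimator for adjacent policies and the first for the outer pair. It prefers 0 to 1, 1 to 2, and 2 to 0.

Tuning each policy separately avoids cycles and bounds the regret by a constant times the sum of two single-policy oracle bounds. If the single-policy confidence bounds are $c_i/2$, then $\mathrm{OPT}$ is at most twice that sum, as one sees by taking the earlier of the two oracle indices. It can be arbitrarily smaller, since adding a common bias to all policies leaves it unchanged.

### 2.2. Short directed cycles

Our digraphs are finite, with no loops or parallel arcs. Cycles are directed and may have length two. We write $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ for the neighborhoods of $v$.

For $\rho\in(0,1)$, let $g(\rho)$ be the least integer such that, for every $N$, every $N$-vertex digraph with all in-degrees greater than $\rho N$ has a cycle of length at most $g(\rho)$.

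Caccetta & Häggkvist (1978) conjectured that minimum in-degree $r\ge1$ forces a cycle of length at most $\lceil N/r\rceil$. It is known to force one of length at most $2N/(r+1)$ (Chvátal & Szemerédi, 1983) and one of length at most $\lceil N/r\rceil+73$ (Shen, 2002). Hence

$$g(\rho)\le\min\{2/\rho,\ \lceil1/\rho\rceil+73\}.\tag{2}$$

## 3. Methods

For each ordered pair, we track the running confidence limits

$$U_i(w,v)=\min_{j\le i}\big(\hat\Delta_j(w,v)+c_j\big),\qquad L_i(w,v)=\max_{j\le i}\big(\hat\Delta_j(w,v)-c_j\big).$$

On $\mathcal E$, every pair satisfies

$$U_i\ge\Delta-B_i,\qquad L_i\le\Delta+B_i.\tag{3}$$

A comparison made at index $i$ constrains all earlier estimators. We can therefore add several comparisons by evaluating them at the earliest of their indices.

### 3.1. Two policies

Fix an integer $k\ge1$. Say that $w$ *challenges* $v$ at index $i$, with *strength* $U_i(w,v)$, if

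$$U_i(w,v)>(k+3)c_i\quad\text{and}\quad L_i(w,v)\le(k+1)U_i(w,v).$$

Let $T(v)$ be the largest strength of a challenge to $v$, or zero if there is none. The procedure is as follows.

1. Choose $\pi_0$ minimizing $T$. If $T(\pi_0)=0$, return $\{\pi_0\}$.
2. Otherwise, every policy is challenged. For $r=0,\dots,k+1$, let $\pi_{r+1}$ be a strongest challenger of $\pi_r$.
3. Return $\{\pi_0,\pi_{k+2}\}$.

This takes $O(N^2M+k)$ time. Step 1 follows the construction of estimators from pairwise tests (Birgé, 2006). Step 2 resembles the use of successive best responses by Daskalakis et al. (2009).

**Theorem 1.** *With probability at least $1-\delta$, for every $w\in\Pi$, one of the returned policies $v$ satisfies*

$$\Delta(w,v)\le\min_i\Big(\big(1+\tfrac2k\big)B_i(w,v)+(k+3)c_i\Big).$$

*In particular, $k=1$ gives $\Delta(w,v)\le4\,\mathrm{OPT}(w,v)$.*

The constants depend on neither $N$ nor $M$. We assume no monotonicity of the biases or of the confidence bounds.

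*Proof.* Work on $\mathcal E$. Suppose first that a pair $(w,v)$ violates the bound at index $p$. Then $\Delta-B_p>\frac2kB_p+(k+3)c_p$, which gives

$$\Delta-B_p>(k+3)c_p,\qquad \Delta+B_p<(k+1)(\Delta-B_p).$$

By (3), $w$ challenges $v$ at $p$ with strength at least $\Delta-B_p$. Therefore

$$(k+3)c_p<\Delta-B_p\le T(v),\qquad \Delta+B_p<(k+1)T(v).\tag{4}$$

This proves the theorem when $T(\pi_0)=0$.

Otherwise, put $t_r=T(\pi_r)$ for $0\le r\le k+1$, and let $i_r$ be the index of the corresponding challenge. The choice of $\pi_0$ ensures $t_r\ge t_0>0$. Suppose that some $w$ violates the bound against $\pi_0$ at index $p$ and against $\pi_{k+2}$ at index $q$. Let

$$i=\min\{p,q,i_0,\dots,i_{k+1}\}.$$

Since $i\le i_r$, we have $\hat\Delta_i(\pi_{r+1},\pi_r)\ge t_r-c_i$. Summing these $k+2$ inequalities yields

$$\hat\Delta_i(\pi_{k+2},\pi_0)\ge(k+1)t_0+\max_rt_r-(k+2)c_i.$$

Since $i\le p$ and $i\le q$, (4) gives $\bar\Delta_i(w,\pi_0)<(k+1)t_0$ and $\bar\Delta_i(w,\pi_{k+2})>(k+3)c_q$. Thus

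$$\begin{aligned}\hat\Delta_i(\pi_{k+2},\pi_0)&\le\bar\Delta_i(w,\pi_0)-\bar\Delta_i(w,\pi_{k+2})+c_i\\&<(k+1)t_0-(k+3)c_q+c_i.\end{aligned}$$

Combining the two bounds,

$$\max_rt_r+(k+3)c_q<(k+3)c_i.$$

Each possible value of $i$ contradicts this inequality.

1. If $i=q$, it says that $\max_rt_r<0$.
2. If $i=i_r$, then $(k+3)c_i<t_r$ by the definition of a challenge.
3. If $i=p$, then $(k+3)c_i<t_0$ by (4). □

The first policy has a guarantee on its own. In place of its own oracle bound, it pays for those of the policies that are hard to distinguish from the best.

**Corollary 1.1.** *For $k=1$, with probability at least $1-\delta$,*

$$\Delta(\pi^*,\pi_0)\le\max_{u\in\Pi}\big(8\,\mathrm{OPT}(\pi^*,u)-\Delta(\pi^*,u)\big).$$

*Proof.* Work on $\mathcal E$. If $\Delta(\pi^*,\pi_0)\le4\,\mathrm{OPT}(\pi^*,\pi_0)$, take $u=\pi_0$. Otherwise, (4) gives $\Delta(\pi^*,\pi_0)<2T(\pi_0)\le2t$, where $t=T(\pi^*)>0$.

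Let $u$ challenge $\pi^*$ at index $i$ with strength $t$, and write $D=\Delta(\pi^*,u)\ge0$. For $j\le i$,

$$t\le\hat\Delta_j(u,\pi^*)+c_j\le B_j(\pi^*,u)+2c_j-D.$$

Taking $j=i$ and using $2c_i<t/2$ gives $t\le2B_i(\pi^*,u)-2D$. This remains true with $B_j$ in place of $B_i$ for $j>i$. Together, the two cases show that $t\le2\,\mathrm{OPT}(\pi^*,u)-D$, and the claim follows. □

### 3.2. One policy

Define a digraph $G_\beta$ on $\Pi$ by drawing $w\to v$ when $w\ne v$ and $U_i(w,v)>\beta c_i$ for some $i$. To choose one policy, we solve the linear program

$$\min_\mu\max_w\mu(\mathrm{Out}(w))\tag{5}$$

over distributions on $\Pi$ and sample $\hat\pi\sim\mu$. This is a relative of the maximal lottery in voting (Fishburn, 1984).

**Theorem 2.** *Let $\rho\in(0,1)$ and $\beta=g(\rho)$. For each fixed $w$, the policy $\hat\pi$ is $(1,g(\rho))$-competitive with $w$ with probability at least $1-\delta-\rho$. Moreover, $G_N$ has a vertex with no incoming arc, and on $\mathcal E$ this policy is $(1,N)$-competitive with every $w$.*

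*Proof.* On $\mathcal E$, if $w\to v$ is absent, then (3) gives $\Delta\le B_i+\beta c_i$ for every $i$. So $v$ is $(1,\beta)$-competitive with $w$.

Next, consider a closed walk of length $\ell\ge1$ in $G_\beta$. Choose an index certifying each arc, and let $i$ be the smallest. The quantity $\hat\Delta_i+c_i$ is positive on every arc of the walk and exceeds $\beta c_i$ on at least one. The differences $\hat\Delta_i$ sum to zero, so $\ell c_i>\beta c_i$. Hence every closed walk has length greater than $\beta$. In particular, $G_N$ is acyclic, which proves the last claim.

It remains to show that (5) has value at most $\rho$ when $\beta=g(\rho)$. If not, the minimax theorem gives a distribution $\nu$ with $\nu(\mathrm{In}(v))>\rho$ for every $v$. The inequalities are strict, so we may take $\nu$ rational, with common denominator $N'$.

Replace each $v$ by $N'\nu(v)$ copies, and join copies whenever the originals are joined. The new digraph has $N'$ vertices and all in-degrees greater than $\rho N'$, so it has a cycle of length at most $g(\rho)$. This cycle projects to a closed walk of length at most $\beta$ in $G_\beta$, a contradiction. □

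### 3.3. Lower bounds

We allow any randomized procedure with access to the whole sample. We require its guarantee for every instance and every $\delta>0$, but only against the best policy.

**Theorem 3.** *Let $\alpha,\beta\ge0$. Say that a procedure succeeds if some returned policy is $(\alpha,\beta)$-competitive with $\pi^*$.*

1. *Returning one of $N$ policies with success probability $1-\delta$ requires $\beta\ge N$.*
2. *Returning two policies with success probability $1-\delta$ requires $\beta\ge3$.*
3. *Returning one policy with success probability $1-\delta-\rho$ requires $\beta\ge\lceil1/\rho\rceil$. If $\alpha=1$, it requires $\beta\ge g(\rho)$.*
4. *If $\alpha=1$, no fixed list size and no finite $\beta$ give success probability $1-\delta$.*

Both guarantees in Theorem 2 are therefore exactly optimal. By part 4, the bias factor in Theorem 1 can approach one but cannot equal one.

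Some gaps remain. For $\alpha=\beta$, we locate the best constant for two policies only in $[3,4]$, and the best constant for a randomized choice only within the additive 73 of (2). We also do not know whether the tradeoff in $k$ is optimal.

*Proof.* Call a digraph on $\Pi$ *hard* if there are an array $x=(x_j(v))$ and bounds $c_j$ with the following property. For each $w$, we can choose values $\theta^*$ and means $\bar\theta$ so that:

- $w$ is the unique best policy;
- $\mathcal E$ holds when $\hat\theta=x$;
- no policy in $\mathrm{Out}(w)$ is $(\alpha,\beta)$-competitive with $w$.

**From hard digraphs to instances.** Let an observation be $Z=(Z_0,\dots,Z_M)$ with $Z_j\in\mathbb R^\Pi$. The target is $\mathbb EZ_0$, and estimator $j$ is the mean of $Z_j$ over $n$ observations. Put $z=(0,x)$ and, in instance $w$, put $\zeta=(\theta^*,\bar\theta)$. Let $Z=z+(n/\delta)(\zeta-z)$ with probability $\delta/n$, and $Z=z$ otherwise.

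Then $\mathbb EZ=\zeta$. With probability at least $1-\delta$, all observations equal $z$, so the confidence bounds are valid. This sample is the same in every instance. If $\mu$ is the law of the returned set $S$ on it, then

$$\Pr(\text{failure in instance }w)\ge(1-\delta)\,\mu\big(S\subseteq\mathrm{Out}(w)\big).\tag{6}$$

We construct two families of hard digraphs. Both use an integer $d>\beta$, a number $\lambda\in(\beta/d,1)$, and

$$c_j=\big((1-\lambda)/d\big)^j,\qquad\text{so that}\qquad d\,c_{j+1}=(1-\lambda)c_j.$$

In instance $w$, we set $\theta^*(w)=0$. Unless specified below, the other values are $-1$ and $\bar\theta_j(v)=x_j(v)$.

**First family: any $\alpha$.** For $d\ge2$, let $H_{d,m}$ have vertex set $\{0,\dots,d-1\}^m$. Draw $w\to v$ if $v_r\equiv w_r+1\pmod d$ at the first coordinate $r$ where they differ. These are the standard iterated cycles (Bondy, 1997). Use $2m$ estimators, with

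$$x_{2r-1}(v)=\lambda c_{2r-1}v_r,\qquad x_{2r}(v)=-\lambda d\,c_{2r}v_r.$$

Consider an arc $w\to v$ whose ends first differ at $r$. Put $i=2r-1$ if $w_r=d-1$, and $i=2r$ otherwise. Let $t=\lambda d\,c_i$. Set $\theta^*(v)=-t$, and set $\bar\theta_j(v)=x_j(w)-t$ for $j\le i$. Then $B_i(w,v)=0$ and $\Delta(w,v)=t>\beta c_i$, so $v$ is not competitive.

To check $\mathcal E$, we compute the deviation $x_j(v)-\bar\theta_j(v)$ for $j\le i$.

- For $j\le2r-2$, it equals $t\le c_j$.
- For $j=2r-1$, it equals $\lambda c_j$ if $w_r=d-1$, and $\lambda c_j+t\le c_j$ otherwise.
- For $j=i=2r$, it equals zero.

All deviations at index $j$ thus lie in $[0,c_j]$, so any two differ by at most $c_j$. Hence $H_{d,m}$ is hard.

**Second family: $\alpha=1$.** We claim that every digraph with no cycle of length at most $\beta$ is hard. Take $d=\lfloor\beta\rfloor+1$, and list the arcs as $w_j\to v_j$ for $j=1,\dots,M$. Using directed distance, define

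$$x_j(v)=\lambda c_j\min\{\mathrm{dist}(v_j,v),\,d-1\}.$$

Every arc $w\to v$ satisfies $x_j(w)-x_j(v)\ge-\lambda c_j$. Because there are no short cycles, $x_j(w_j)-x_j(v_j)=\lambda(d-1)c_j$.

In instance $w$, set $\bar\theta_j(w)=x_j(w)+c_j$ for all $j$. Then $\mathcal E$ holds at $x$. If $w\to v$ is arc number $i$, then

$$\bar\Delta_j(w,v)\ge(1-\lambda)c_j\ge d\,c_i\quad(j<i),\qquad\bar\Delta_i(w,v)\ge\lambda d\,c_i.$$

These means all exceed $\beta c_i$ and are at most $d\,c_1<1=\Delta(w,v)$. Hence $B_i(w,v)<1-\beta c_i$, and (1) fails. This proves the claim.

**Conclusion.** If every possible returned set has a common in-neighbor, averaging (6) over $w$ gives a failure probability of at least $(1-\delta)/N$. This exceeds $\delta$ for small $\delta$, and it settles three parts.

- For part 1, use the cycle $H_{N,1}$.
- For part 2, use $H_{3,2}$, with coordinates taken modulo 3. The vertices $(a,b)$ and $(a,b')$ have the common in-neighbor $(a-1,0)$. The vertices $(a,b)$ and $(a+1,b')$ have the common in-neighbor $(a,b-1)$.
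- For part 4, use Theorem 4.4 of Anbalagan et al. (2015). For all positive integers $d$ and $s$, it gives a finite digraph with no cycle shorter than $d$ in which every set of at most $s$ vertices has a common in-neighbor.

For part 3, it suffices to find a hard digraph with all in-degrees greater than $\rho N$. The average of (6) then exceeds $\rho+\delta$ for small $\delta$. With $d=\lceil1/\rho\rceil$, every in-degree in $H_{d,m}$ equals $N(1-d^{-m})/(d-1)$, which exceeds $\rho N$ for large $m$. If $\alpha=1$ and $\beta<g(\rho)$, the definition of $g$ supplies a suitable digraph in the second family. □

The rapid decay of $c_j$ is inessential. Inserting copies of estimator $j+1$ just before it, with intermediate bounds, enforces the condition $c_{j+1}\ge\kappa c_j$ of Su et al. (2020) for any $\kappa<1$. It does not increase the right side of (1).

**Corollary 3.1.** *For $\alpha=1$, the best $\beta$ for a randomized choice equals $\lceil1/\rho\rceil$ for every $\rho\in(0,1)$ if and only if the Caccetta–Häggkvist conjecture holds.*

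*Proof.* By Theorems 2 and 3, the best $\beta$ is $g(\rho)\ge\lceil1/\rho\rceil$. The conjecture implies the reverse inequality.

Conversely, suppose $G$ has minimum in-degree $r\ge1$ and no cycle of length at most $\lceil N/r\rceil$. Replace each vertex by a copy of $G$, and each arc by all arcs from the one copy to the other. Any cycle either stays in one copy or projects to a closed walk in $G$, so no shorter cycle appears. With $\rho=r/N$, all in-degrees are at least $rN+r>\rho N^2$. Hence $g(\rho)>\lceil1/\rho\rceil$. □

A recent preprint (arXiv:2612.20914) gives an equivalence between the same conjecture and a distortion problem for lotteries in voting.

Lee et al. (2022) show that policy-dependent coverage obstructs model selection for a single output. In our setting, it obstructs shortlists as well.

**Theorem 4.** *Suppose that each policy has its own deviation bounds $c_i(v)$, nonincreasing in $i$, and replace $c_i$ by $c_i(w)+c_i(v)$ in $\mathcal E$ and (1). Then no finite $(\alpha,\beta)$ is attainable by lists of fixed size with probability $1-\delta$. Nor is one attainable by a single policy with probability $1-\delta-\rho$ when $\rho<1/2$.*

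*Proof.* We show that every digraph on $\{1,\dots,N\}$ without 2-cycles is now hard. The claims then follow from (6), using the digraphs of Anbalagan et al. and $H_{3,m}$ respectively.

Fix $K>\max(\alpha,1)$ and use $N$ estimators. For $v<j$, let $x_j(v)=K^j$ if $v\to j$, and $x_j(v)=-K^j$ otherwise. For $v\ge j$, let $x_j(v)=0$. Set $c_j(v)=K^N$ for $j<v$, and $c_j(v)=0$ otherwise.

In instance $w$, set $\bar\theta_j(w)=K^w$ for $j<w$. For each $v>w$, set $\bar\theta_j(v)=-K^v$ for $j<v$. All other means agree with $x$, so the deviation bounds hold at $x$.

For an arc $w\to v$, put $i=\max(w,v)$ and $\theta^*(v)=-K^i$, with the other values as before. Then $\bar\Delta_i(w,v)=K^i$. For $j<i$, the policy labeled $i$ contributes $K^i$ to $\bar\Delta_j(w,v)$, and the other contributes at most $K^{i-1}$ in absolute value. Thus $B_i(w,v)\le K^{i-1}$ and $c_i(w)+c_i(v)=0$, while $\Delta(w,v)=K^i>\alpha K^{i-1}$. □

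## 4. Example

We report no experiments. Instead, we work out the guarantee for bandwidth selection with continuous actions, the task used by Su et al. (2020) and Tucker & Lee (2021).

We observe $n\ge2$ triples of context $X$, action $A$ and reward $R\in[0,1]$, with $A$ uniform on $[0,1]$ given $X$. The mean reward is $\Lambda$-Lipschitz in the action, and policies map contexts into $[1/4,3/4]$. Put $\epsilon=\log(2N\log_2(n)/\delta)/n$ and assume $\epsilon\le1/4$. For the powers of two $h\in[\epsilon,1/4]$, in increasing order, use

$$\hat\theta_h(v)=\frac1{2nh}\sum_{s=1}^nR_s\,\mathbf 1\{|A_s-v(X_s)|\le h\}.$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every deviation is at most $\sqrt{\epsilon/h}+\epsilon/(3h)$. So $c_h=3\sqrt{\epsilon/h}$ is valid.

Tuning each policy separately gives a regret bound of order $\sqrt\epsilon+(\Lambda\epsilon)^{1/3}$. Pairwise tuning improves it under a margin condition in the style of Tsybakov (2004).

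**Proposition 5.** *Suppose that $\Pr(v(X)\ne\pi^*(X))\le Q\,\Delta(\pi^*,v)^\gamma$ for all $v\in\Pi$, where $\gamma\in(0,1]$. Without knowledge of $\Lambda$, $Q$ or $\gamma$, the policy $\pi_0$ for $k=1$ satisfies, with probability at least $1-\delta$,*

$$\Delta(\pi^*,\pi_0)=O\Big(\sqrt\epsilon+(\Lambda Q\epsilon)^{1/(3-\gamma)}\Big).$$

*Proof.* Regret is at most one, so assume $\Lambda Q\epsilon\le1$. Fix $u$, and put $D=\Delta(\pi^*,u)$ and $a=\Lambda QD^\gamma$. Smoothing changes the mean reward in each context by at most $\Lambda h/2$, and the change cancels wherever the two policies agree. Hence $B_h(\pi^*,u)\le ah$.

The balancing bandwidth $(\epsilon/a^2)^{1/3}$ is at least $\epsilon$. Rounding it up to the grid, or using $h=1/4$ if it exceeds $1/4$, gives

$$8\,\mathrm{OPT}(\pi^*,u)\le K\sqrt\epsilon+bD^{\gamma/3},\qquad b=K(\Lambda Q\epsilon)^{1/3},$$

for a universal constant $K$. Since $bD^{\gamma/3}-D\le b^{3/(3-\gamma)}$ for all $D\ge0$, Corollary 1.1 gives the result. □

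For example, $\gamma=1$ holds if, wherever a candidate departs from $\pi^*$, it loses at least $1/Q$ in conditional mean reward. The regret is then of order $n^{-1/2}$, up to logarithmic factors.

## References

Anbalagan, Y., Huang, H., Lovett, S., Norin, S., Vetta, A., and Wu, H. Large supports are required for well-supported Nash equilibria. In *APPROX/RANDOM*, 2015. arXiv:1504.03602.

Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(3):273–325, 2006.

Bondy, J. A. Counting subgraphs: a new approach to the Caccetta–Häggkvist conjecture. *Discrete Mathematics*, 165/166:71–80, 1997.

Caccetta, L. and Häggkvist, R. On minimal digraphs with given girth. *Congressus Numerantium*, 21:181–187, 1978.

Chvátal, V. and Szemerédi, E. Short cycles in directed graphs. *Journal of Combinatorial Theory, Series B*, 35(3):323–327, 1983.

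Daskalakis, C., Mehta, A., and Papadimitriou, C. A note on approximate Nash equilibria. *Theoretical Computer Science*, 410(17):1581–1588, 2009.

Dereventsov, A., Daws, J. D., and Webster, C. Offline policy comparison under limited historical agent-environment interactions. arXiv:2106.03934, 2021.

Fishburn, P. C. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51(4):683–692, 1984.

Han, E., Huang, C., and Wang, K. Model assessment and selection under temporal distribution shift. In *International Conference on Machine Learning*, 2024. arXiv:2402.08672.

Lee, J. N., Tucker, G., Nachum, O., and Dai, B. Model selection in batch policy optimization. In *International Conference on Machine Learning*, 2022. arXiv:2112.12320.

Lepskii, O. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability & Its Applications*, 35(3):454–466, 1991.

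Shen, J. On the Caccetta–Häggkvist conjecture. *Graphs and Combinatorics*, 18(3):645–654, 2002.

Su, Y., Srinath, P., and Krishnamurthy, A. Adaptive estimator selection for off-policy evaluation. In *International Conference on Machine Learning*, pp. 9196–9205, 2020.

*The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta–Häggkvist conjecture.* arXiv:2612.20914, 2026.

Tsybakov, A. B. Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32(1):135–166, 2004.

Tucker, G. and Lee, J. Improved estimator selection for off-policy evaluation. In *ICML Workshop on Reinforcement Learning Theory*, 2021.

Udagawa, T., Kiyohara, H., Narita, Y., Saito, Y., and Tateno, K. Policy-adaptive estimator selection for off-policy evaluation. In *AAAI Conference on Artificial Intelligence*, 2023. arXiv:2211.13904.
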